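# Blind Calibration of Several Sources at the Counting Bound, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $m$ sensors records $r$ sources in $\mathbb R^n$ over $p$ random snapshots, with an unknown gain for each sensor–source pair. It thus collects $p$ linear measurements of each column of an $n\times m$ matrix of rank $r$. A sensor spends $r$ measurements on its own gains, so only $p-r$ constrain the sources. We show that, for noiseless Gaussian measurements and every $p\ge r+1$, this count also governs efficient recovery. Let the columns have norm at most one. Suppose that every subspace of codimension $k$ in their span is at distance at least $1/\kappa$ from at least $Ck\,n\log^C(mn\kappa)/(p-r)$ of them. Then, given $r$ and $\kappa$, a polynomial-time algorithm recovers the matrix to any precision with high probability. No incoherence is assumed. Conversely, recovery is almost surely impossible if some such subspace misses fewer than $k(n-r)/(p-r)$ columns. The main tool is a second-order Stein statistic whose mean stays exactly in the source space, even though each sensor is weighted by a function of its own data.

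**Index Terms.** Blind calibration, sample complexity, bilinear inverse problems, low-rank column-wise sensing, multi-task learning.

## I. Introduction

When calibration signals are unavailable, the errors of a sensing device must be learnt from the same data as the scene. Cambareri and Jacques [1] showed that this can be done by taking several *snapshots* of a fixed scene under independent random masks. They treated one source and positive gains close to one, and asked how many snapshots are needed. We study this question for $r$ sources $x_1,\dots,x_r\in\mathbb R^n$, such as spectral bands to which each pixel has its own unknown response. The sensing model is

$$
y_{i,l}=\sum_{k=1}^r d_{i,k}\langle a_{i,l},x_k\rangle,\qquad i\in[m],\ l\in[p],
\tag{1}
$$

where the $a_{i,l}\sim\mathcal N(0,I_n)$ are known and independent, and the gains $d_{i,k}\in\mathbb R$ are unknown. For $r=1$ this is the model of [1] with Gaussian masks.

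Model (1) is also known as *low-rank column-wise sensing* and as *multi-task linear representation learning*. Each sensor has $r$ private unknowns, and the span of the sources has $r(n-r)$ degrees of freedom. One may therefore hope for exact recovery once

$$
m(p-r)\ge r(n-r).
\tag{2}
$$

For one source, the journal version [2] of [1] needs $mp$ of order $m+n$ up to logarithms, and inverting the gains makes the problem linear [3]. For general $r$ the analogous linearisation has $\binom nr$ unknowns. Convex programs [4], [5] have been analysed with $mp$ of order $r(m+n)$ times logarithms. Alternating methods [6], [7], [8] converge linearly under incoherence. For instance, with incoherence $\mu$ and condition number $\kappa_0$, accuracy $\epsilon$ is reached in [7] when

$$
mp\ge C\kappa_0^4\mu^2(m+n)r\big(\kappa_0^4r+\log\tfrac1\epsilon\big),\qquad p\ge C\max(r,\log m,\log n)\log\tfrac1\epsilon,
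$$

and improving the dependence on $\kappa_0$ is left open there. All these results for general $r$ need $p$ to be a large multiple of $r$. Statistical rates under noise are studied in [9]–[13]. The moment methods among them can work with very small $p$, but do not give exact recovery from finitely many sensors.

Less is known near the threshold. Identifiability from $r+1$ entries per column has been characterised in matrix completion [14]. Representations for halfspaces can be learnt from $r+2$ samples per task, with a number of tasks exponential in $r$ [15]. Xin and Wipf [16] observed recovery at the degrees-of-freedom limit in experiments, and proved that their objective has no spurious minima for rank one.

We prove that (2) is attained in polynomial time, up to logarithmic factors, **for every $p\ge r+1$**, and that its instance-by-instance refinement is attained as well. The measurements are noiseless and Gaussian, the instance is fixed before they are drawn, and $r$ is known. Conditioning enters only through the logarithms, whose exponent is large and not optimised. For example, $p=r+1$ snapshots and $m=\mu nr\,\mathrm{polylog}(mn\kappa_0)$ sensors suffice for a $\mu$-incoherent instance. To our knowledge, no earlier polynomial-time guarantee for this model reaches (2) when $p-r=o(r)$, even under incoherence.

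Several ingredients have precedents. Second-order Stein identities were used to find subspaces by Li [17], and our first-order correction is a de-biased ridge estimator in the spirit of Bellec and Zhang [18]. The weights follow Maronna's scatter estimator [19] and Forster's rescaling [20]. Decreasing a ridge parameter in stages is familiar from iterative row sampling [21]. The new steps are an exactly unbiased weighted statistic and an analysis that charges only the $p-r$ spare measurements of each sensor.

Section II gives the algorithm, Section III proves its convergence, and Section IV proves the matching lower bound.

## II. An Iterative Approach to Blind Calibration

### A. Problem Statement

Let $A_i\in\mathbb R^{p\times n}$ have rows $a_{i,l}^\top$, and put $\theta_i=\sum_k d_{i,k}x_k$. Then (1) reads

$$
y_i=A_i\theta_i,\qquad i\in[m].
$$

Sources and gains are defined only up to an invertible $r\times r$ matrix, so the object to recover is $\Theta=(\theta_1,\dots,\theta_m)$. We assume that its column space $U$ has dimension $r$, that $\|\theta_i\|\le1$, and that $r<p\le n$. We write

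$$
q=p-r.
$$

For a subspace $W$, the orthogonal projector is $P_W$, and $P_W^\perp=I-P_W$. The letters $C,c$ denote positive absolute constants.

Condition (2) is not sufficient, since some source directions may be seen by very few sensors. For a subspace $W\subseteq U$ let $m_W=\#\{i:\theta_i\notin W\}$, and define the *redundancy*

$$
\beta(\Theta)=\min_{W\subsetneq U}\frac{m_W}{r-\dim W}.
$$

We call $\Theta$ **$(b,\kappa)$-redundant** if, for every subspace $W\subsetneq U$, at least $b(r-\dim W)$ columns lie at distance at least $1/\kappa$ from $W$. By compactness of the Grassmannians, every $\Theta$ is $(\beta(\Theta),\kappa)$-redundant for some finite $\kappa$.

### B. Solution by Reweighted Covariance Estimation

We first define the statistic computed at one sensor. Given $\Sigma\succeq0$, $A\in\mathbb R^{p\times n}$ and $y\in\mathbb R^p$, set

$$
K=(I+A\Sigma A^\top)^{-1},\qquad J=\Sigma A^\top K,\qquad P=\Sigma-JA\Sigma,
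$$

$$
v=Ky,\qquad f=Jy,\qquad X=y^\top Ky.
$$

Thus $f$ is a ridge estimate and $v$ is its residual. For $k=0,1$ let

$$
z_k=A^\top K^kv,\qquad j_k=JK^kv,\qquad \omega_k=v^\top K^kv.
$$

Let $s_1=\operatorname{tr}K$, $s_2=\operatorname{tr}K^2$ and $\zeta=z_0+j_0+s_1f$. Put

$$
\ell=\log^2(mn\kappa),\qquad \alpha=\ell^{-2},\qquad \psi=(1+X)^{\alpha-1},
$$

and let $\psi',\psi''$ be derivatives in $X$. With $a\circ b=ab^\top+ba^\top$, define

$$
\begin{aligned}
\Gamma_\Sigma(A,y)={}&\psi\big[\zeta\zeta^\top+f\circ(z_1+s_1j_0+4j_1)+s_2ff^\top+3j_0j_0^\top\big]\\
&-\psi\big[\omega_0(I-JA-A^\top J^\top-2JJ^\top+2s_1P)+2\omega_1P\big]\\
&+\psi'\big[\omega_0\,f\circ(2\zeta+4j_0)+6\omega_1ff^\top-2\omega_0^2P\big]+4\psi''\omega_0^2ff^\top .
\end{aligned}
\tag{3}
$$

Lemma 1 shows that the mean of $\Gamma_\Sigma(A,A\theta)$ is an exact multiple of $\theta\theta^\top$.

The algorithm keeps an $r$-dimensional subspace $V$, a matrix $M\succeq0$ with range in $V$, and a level $\lambda>0$. If $\mu_1\ge\dots\ge\mu_r$ are the eigenvalues of $M$ on $V$, these determine

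$$
Q=M+\lambda I,\qquad s=q+\sum_{k=1}^r\frac{\lambda}{\mu_k+\lambda},\qquad \Sigma=\frac{\nu P_VQ}{\lambda s}.
\tag{4}
$$

Here $\nu=1$ if $s>\ell^6$, and $\nu=\ell^{24}$ otherwise. The number $s\in[q,p]$ counts the measurements that a sensor has left after fitting its gains at level $\lambda$.

The remaining parameters are

$$
T=\lceil\ell\rceil,\qquad \delta=\frac1{1800T^2},\qquad L=\ell^{C_1},\qquad \tau=\frac nq\,\ell^{C_2},
$$

where $C_1$ and then $C_2$ are sufficiently large absolute constants.

**Algorithm 1.** Blind calibration by reweighted covariance estimation.

1. Set $M=0$, $\lambda=m$ and $\mathcal I=[m]$, and choose any $V$.
2. Repeat $T$ times, with $Q,s,\Sigma$ given by (4):
   - Remove each $i\in\mathcal I$ independently with probability $1/(2T)$. The removed sensors form the batch.
   - Compute $\widehat S=\dfrac{2T\lambda}{\tau s}\displaystyle\sum_{i\in\text{batch}}\Gamma_\Sigma\big(A_i,\ y_i/\sqrt{\lambda s}\big)$.
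   - Compute $B=LT\,Q^{-1/2}\widehat SQ^{-1/2}+2\delta I$ and $\widehat Q=Q^{1/2}B(I+B)^{-1}Q^{1/2}$.
   - Replace $V$ by the span of $r$ leading eigenvectors of $\widehat Q$. Then replace $M$ by $P_V\widehat Q$ and $\lambda$ by $\lambda/T$.
3. Let $E,E_\perp$ be orthonormal bases of $V,V^\perp$. Apply Gauss–Newton iterations to the equations $A_i(E+E_\perp Z)\gamma_i=y_i$, $i\in[m]$, starting from $Z=0$ and $\gamma_i=(A_iE)^+y_i$. Return $\hat\theta_i=(E+E_\perp Z)\gamma_i$.

## III. Convergence and Recovery Guarantees

The proof has three parts. We first show that a batch estimates a weighted covariance of the $\theta_i$. We then show that each round preserves two invariants while dividing $\lambda$ by $T$. Finally, redundancy turns the invariants into recovery of $U$.

We assume that $\ell$ exceeds a large absolute constant, which the hypothesis of Theorem 1 ensures. The notation $x\lesssim y$ means $x\le\ell^Cy$, with $C$ independent of $C_1,C_2$. For positive semidefinite matrices it refers to the Loewner order. An event is *negligible* if its probability is at most $Ce^{-\ell^2}$. We use three standard bounds.

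- **Quadratic forms** [22]. If $0\preceq F\preceq I$ and $g$ is standard Gaussian, then $\frac12\operatorname{tr}F-2x\le g^\top Fg\le2\operatorname{tr}F+3x$ with probability at least $1-2e^{-x}$.
- **Bernstein** [23]. Let $Z_i$ be independent centred $d_1\times d_2$ matrices of norm at most $R$, with $\|\sum\mathbb EZ_iZ_i^\top\|\le w$ and $\|\sum\mathbb EZ_i^\top Z_i\|\le w$. Then $\|\sum Z_i\|\le C(\sqrt{wx}+Rx)$ with probability at least $1-(d_1+d_2)e^{-x}$.
- **Chernoff** [23]. Let $Z_i\succeq0$ be independent $d\times d$ matrices of norm at most $R$, with $\sum\mathbb EZ_i\succeq wI$. Then $\sum Z_i\succeq wI/2$ with probability at least $1-de^{-w/(8R)}$.

**Lemma 1 (Weighted Stein Identity).** *For every $\theta$ and standard Gaussian $A$,*

$$
\mathbb E\,\Gamma_\Sigma(A,A\theta)=(\mathbb E\phi)\,\theta\theta^\top,
$$

*where*

$$
\phi=\sum_{k,l}\frac{\partial^2(\psi v_kv_l)}{\partial y_k\partial y_l}
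=\psi(s_1^2+s_2)+\psi'(4s_1\omega_0+6\omega_1)+4\psi''\omega_0^2 .
\tag{5}
$$

*Proof.* Let $\partial_H$ be the derivative in $A$ along $H$, with $y$ held fixed. Put $D_{l,u}F=(Au)_lF-\partial_{e_lu^\top}F$. Gaussian integration by parts at $y=A\theta$ gives

$$
\mathbb ED_{l,u}F=\langle u,\theta\rangle\,\mathbb E\,\partial F/\partial y_l .
$$

This applies because our functions and their derivatives have polynomial growth. Since $D_{l,u}$ commutes with derivatives in $y$, it suffices to verify

$$
u^\top\Gamma_\Sigma u'=\sum_{k,l}D_{l,u}D_{k,u'}(\psi v_kv_l).
$$

The differentiation rules are

$$
\partial_{au^\top}K=-Kau^\top J-J^\top ua^\top K,\qquad \partial_{au^\top}J=Pua^\top K-Jau^\top J .
$$

For a vector field $F$ write $\mathcal D_uF=\sum_lD_{l,u}F_l$. Then $\mathcal D_u(hF)=h\mathcal D_uF-\partial_{Fu^\top}h$ for scalar $h$, and

$$
\begin{aligned}
\mathcal D_uv&=\langle u,\zeta\rangle,\\
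\mathcal D_u(Kv)&=\langle u,\ z_1+s_1j_0+2j_1+s_2f\rangle,\\
\mathcal D_u(J^\top u')&=u^\top(A^\top J^\top+JJ^\top-s_1P)u'.
\end{aligned}
$$

The inner sum over $k$ is the vector field

$$
\langle u',\psi\zeta+2\psi'\omega_0f\rangle\,v+\psi\langle u',f\rangle\,Kv+\psi\omega_0\,J^\top u'.
$$

Applying $\mathcal D_u$ and collecting terms gives (3). Formula (5) follows from $\nabla_yX=2v$ and $\nabla_yv=K$. ∎

Until the end of Proposition 1 we fix $(V,M,\lambda)$. We rescale $\theta$ by $(\lambda s)^{-1/2}$ and $Q$ by $(\lambda s)^{-1}$, so that $\lambda=1/s$ and $\Sigma=\nu P_VQ$. Inverses of $\Sigma$ are taken on $V$.

Write $\theta=d+\sigma e$, with $d\in V$, $\sigma\ge 0$ and $e\in V^\perp$ a unit vector. Let $G$ be the restriction of $A$ to $V$, and let $g=Ae$. Then $G$ and $g$ are independent, the matrices $K,J,P$ depend only on $G$, and

$$
y=Gd+\sigma g,\qquad N:=\theta^\top Q^{-1}\theta=\nu n_0+s\sigma^2,\qquad n_0:=d^\top\Sigma^{-1}d .
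$$

We always have $s_1\ge q\ge1$ and $\omega_1\le\omega_0\le X$. We also have

$$
J^\top\Sigma^{-1}J=K-K^2,\qquad JK^{-1}J^\top\preceq\Sigma .
\tag{6}
$$

**Lemma 2 (A Typical Sensor).** *Outside a negligible event, $\|A\|^2\lesssim n$, $s_1\lesssim s$ and $g^\top Kg\lesssim s$. If $s>\ell^6$, then also $s_1\ge s/(C\ell^2)$ and $X\ge N/(C\ell^2)$.*

*Proof.* The bound on $\|A\|$ is standard. Put $\pi_k=\lambda/(\mu_k+\lambda)$, so that $\Sigma$ has eigenvalues $\nu/(s\pi_k)$ on $V$. Let $G_k$ be the columns of $G$ in the eigenbasis. Let $K_{-k}$ be $K$ with $G_k$ deleted, and put $h_k=G_k^\top K_{-k}G_k$. The Sherman–Morrison formula gives

$$
s_1=q+\sum_k\Big(1+\frac{\nu h_k}{s\pi_k}\Big)^{-1},\qquad s_1\le\operatorname{tr}K_{-k}\le s_1+1 .
$$

Outside a negligible event, $s_1/2-C\ell^2\le h_k\le C\ell^2s_1$ for all $k$.

If $s_1>4s+4C\ell^2$, then all $h_k>s$, so $s_1\le q+\sum_k\pi_k=s$, a contradiction. Hence $s_1\lesssim s$, and the bound on $g^\top Kg$ follows. If $\nu=1$ and $s_1\le s$, the $k$-th summand is at least $\pi_k/(1+C\ell^2)$. This gives the lower bound on $s_1$.

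For the last claim, use

$$
X=\min_{t\in V}\big\{t^\top\Sigma^{-1}t+\|A(\theta-t)\|^2\big\}.
$$

We may assume $\theta\ne0$ and $X\le N/4$. Let $t$ be the minimiser, $w=Q^{-1}\theta$ and $u=w/\|w\|$. Since $|\langle w,t\rangle|\le\sqrt{NX}\le N/2$ and $\|w\|^2\le sN$, the number $\gamma=\langle u,\theta-t\rangle$ satisfies $\gamma^2\ge N/(4s)$.

Put $a=Au$ and $A'=A(I-uu^\top)$, which are independent. Let $K'=(I+A'\Sigma A'^\top)^{-1}$. Since $A(\theta-t)=\gamma a+A'\theta-A't$, the same variational formula gives

$$
X\ge(\gamma a+A'\theta)^\top K'(\gamma a+A'\theta)\ge\gamma^2a^\top K''a .
$$

Here $K''=K'^{1/2}\Pi_0K'^{1/2}$, and $\Pi_0$ projects orthogonally to $K'^{1/2}A'\theta$. By interlacing, $\operatorname{tr}K''\ge s_1-2$. Outside a negligible event, $a^\top K''a\ge s_1/4\ge s/(C\ell^2)$. ∎

The function $\phi$ can be negative. The next lemma shows that its mean is positive, even when $q=1$.

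**Lemma 3 (Positivity of the Weights).** *If $N\le e^{\ell^2/4}$, then $\mathbb E\phi\ge s^2/(L(1+N))$.*

*Proof.* From (5),

$$
\phi\ge\psi s_1\Big(s_1-\frac{10\,\omega_0}{1+X}\Big)\ge-25\psi\ge-25 .
\tag{7}
$$

Put $\Phi=\mathbb E[\phi\mid G]$, $h=KGd$, $X_0=d^\top G^\top KGd$, $a=1+X_0$ and $Y=g^\top Kg$. Then $X_0\le n_0$ and

$$
v=h+\sigma Kg,\qquad 1+X=a+2\sigma\langle h,g\rangle+\sigma^2Y .$$

If $s_1\ge20$, then (7) and Jensen's inequality give

$$
\Phi\ge\frac{s_1^2}{2(a+\sigma^2s_1)}.
\tag{8}
$$

When $s>\ell^6$, the lemma follows from (7), (8) and Lemma 2.

Suppose now that $s\le\ell^6$, so that $\Sigma\succeq\ell^{18}I$ on $V$. We have $G^\top KG=(\Sigma+(G^\top G)^{-1})^{-1}$. By Cauchy–Schwarz, $n_0\le(1+\rho)X_0$, where

$$
\rho=\frac{d^\top\Sigma^{-1}(G^\top G)^{-1}\Sigma^{-1}d}{n_0}
$$

and $\rho=0$ if $d=0$. For a unit vector $u$, the variable $u^\top(G^\top G)^{-1}u$ has law $1/\chi^2_{q+1}$. As $q+1\ge2$,

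$$
\mathbb P(\rho>x)\le\ell^{-18}/x .
\tag{9}
$$

Moreover, $\|h\|^2=X_0-\|\Sigma^{1/2}G^\top KGd\|^2\le X_0-X_0^2/n_0$. Hence $\|h\|^2\le\min(1,\rho)\,a$. We claim that

$$
\Phi\ge-\frac{C\ell^3}{a+\sigma^2}\ \text{ always},\qquad
\Phi\ge\frac{c\,\ell^{-2}}{a+\sigma^2}\ \text{ if }\rho\le\ell^{-12}.
\tag{10}
$$

By (8) we may assume $s_1<20$.

*Case 1: $\sigma^2\le a/\ell^3$.* Outside a negligible set of $g$, we have $|\langle h,g\rangle|\le C\ell\sqrt a$ and $Y\le C\ell^2$. Then $a/2\le1+X\le2a$ and $\omega_0\le2\rho a+Ca/\ell$. Both claims follow from (7), since $a\le1+e^{\ell^2/4}$.

*Case 2: $\sigma^2>a/\ell^3$.* Two integrations by parts in (5) give

$$
\sigma^2\Phi=\mathbb E_g[\psi H],\qquad H=\langle g,v\rangle^2-\omega_0 .
$$

Thus $\sigma^2\Phi\ge-\mathbb E_g(1+X)^\alpha\ge-3$, which is the first claim.

For the second, put $D=a+\sigma^2Y$ and $x=2\sigma\langle h,g\rangle/D$, so that $1+X=D(1+x)$. We have

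$$
|H|\le(1+Y)(1+X),\qquad D^\alpha\le3(1+Y),\qquad |(1+x)^\alpha-(1+x)|\le|x|.
$$

Therefore

$$
|\psi H-D^{\alpha-1}H|\le3(1+Y)^2|x| .
$$

Let $g_1$ be the coordinate of $g$ along a unit vector of $\ker G^\top$. Then $Y=g_1^2+Y'$ with $Y'\ge0$, and $g_1$ is independent of $(Y',\langle h,g\rangle)$. Since $\int_{\mathbb R}\sigma\sqrt a\,(a+\sigma^2t^2)^{-1}dt=\pi$, the last display has expectation at most $C\sqrt\rho$.

Next, expanding $H$ and using $\|h\|^2\le\rho a$ gives

$$
\frac HD\ge\frac{\sigma^2Y(Y-1)}{D}-\sqrt\rho\,\big(2|\gamma|\sqrt Y+3\big),
$$

where $\gamma$ is a standard normal variable with $\langle h,g\rangle=\|h\|\gamma$. Consequently

$$
\sigma^2\Phi\ge\sigma^2\,\mathbb E_g[\varphi(Y)(Y-1)]-C\sqrt\rho,\qquad \varphi(t)=t(a+\sigma^2t)^{\alpha-1}.
$$

The ratio $\varphi(t)/t^\alpha$ is nondecreasing, $\mathbb E_gY\ge1$, and $Y\ge g_1^2$. Hence

$$
\begin{aligned}
\mathbb E_g[\varphi(Y)(Y-1)]&\ge\mathbb E_g[(\varphi(Y)-\varphi(1))(Y-1)]\\
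&\ge(2^\alpha-1)\,\varphi(1)\,\mathbb P(g_1^2\ge2)\ge\frac{c\alpha}{a+\sigma^2}.
\end{aligned}
$$

After multiplication by $\sigma^2$ this is at least $c\ell^{-5}$, which dominates $C\sqrt\rho\le C\ell^{-6}$. This proves (10).

It remains to average over $G$. We have

$$
1\le\frac{1+n_0+\sigma^2}{a+\sigma^2}\le1+\min(\rho,n_0).
$$

By (9), $\mathbb E[\mathbf 1_{\rho>\ell^{-12}}(1+\min(\rho,n_0))]\le C\ell^{-6}$. Thus

$$
\mathbb E\phi\ge\frac{c\ell^{-2}-C\ell^{-3}}{1+n_0+\sigma^2}.
$$

Since $n_0+\sigma^2\le N$ and $s\le\ell^6$, the lemma follows. ∎

For the sensors that are still unused, define

$$
N_i=\theta_i^\top Q^{-1}\theta_i,\qquad c_i=\frac1{1+N_i},\qquad S=\frac1\tau\sum_{i\in\mathcal I}c_i\theta_i\theta_i^\top .
$$

We bound the estimation error in two norms. The Frobenius bound scales with $s$ rather than $r$, and this is what permits $q\ll r$.

**Proposition 1 (Accuracy of One Batch).** *Suppose that the $A_i$, $i\in\mathcal I$, are independent standard Gaussian matrices, that $N_i\le e^{\ell^2/4}$, and that*

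$$
S\preceq6Q,\qquad \operatorname{tr}(P_V^\perp S)\le12\lambda s .
\tag{11}
$$

*Then $\bar S=\mathbb E\widehat S$ has range in $U$ and satisfies $\bar S\succeq S/L$. Put $\eta=\delta/(LT)$ and $\Xi=Q^{-1/2}(\widehat S-\bar S)Q^{-1/2}$. With probability at least $1-Cme^{-\ell^2}$,*

$$
\|\Xi\|\le\eta,\qquad \|P_V^\perp\Xi P_V\|_F\le\eta\sqrt s .
$$

*Proof.* The statements on $\bar S$ follow from Lemmas 1 and 3. We keep the normalisation $\lambda s=1$. The $A_i$ have the same law, so in sums of expectations we may use one common matrix $A$. From (11),

$$
\sum_ic_i\,\mathbb E[y_iy_i^\top\mid G]\preceq12\tau K^{-1},\qquad
\sum_ic_i\sigma_i^2e_ie_i^\top\preceq\frac{6\tau}sI .
\tag{12}
$$

Lemma 2 and $s_1\le p$ give $\mathbb Es_1^2\lesssim s^2$. Hence

$$
\sum_ic_i\,\mathbb E\,\omega_{0,i}\le12\tau\,\mathbb Es_1\lesssim\tau s .
\tag{13}
$$

*Step 1: few weights are too large.* Put $\chi_i=1/(1+X_i)$ and $\mathcal B_i=\{\chi_i>\ell^{25}c_i\}$. We show that

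$$
\sum_i\mathbb P(\mathcal B_i)\lesssim\tau .
\tag{14}
$$

If $s>\ell^6$, each $\mathcal B_i$ is negligible by Lemma 2. Let $s\le\ell^6$. Only sensors with $N_i\ge1$ matter. Those with $s\sigma_i^2\ge N_i/2$ satisfy $c_is\sigma_i^2\ge1/4$, so by (11) there are at most $48\tau s$ of them.

For the others, $n_{0,i}\ge N_i/(2\nu)$. On $\mathcal B_i$, (6) gives $\|\Sigma^{-1/2}f_i\|^2\le X_i\le n_{0,i}/4$. Therefore

$$
c_i\|\Sigma^{-1/2}(d_i-f_i)\|^2\ge\frac1{16\nu}\quad\text{on }\mathcal B_i .
$$

On the other hand, $d-f=(I-JG)d-\sigma Jg$, and

$$
(I-JG)\Sigma(I-JG)^\top+JJ^\top=P,\qquad \operatorname{tr}(\Sigma^{-1}P)=s_1-q .
$$

By (11), $\sum_ic_i\mathbb E\|\Sigma^{-1/2}(d_i-f_i)\|^2\le12\tau\,\mathbb Es_1$. Markov's inequality proves (14).

Splitting according to $\mathcal B_i$, and using (13) and $\chi\omega_0\le1$, we obtain

$$
\sum_i\mathbb E[\chi_i\omega_{0,i}]\lesssim\tau s .
\tag{15}
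$$

*Step 2: the form of a summand.* Put $Z_i=s^{-2}Q^{-1/2}\Gamma_\Sigma(A_i,y_i)Q^{-1/2}$, and let $\mathcal G_i$ be the event of Lemma 2. We have $X_i\le2N_i(1+\|A_i\|^2)$, so $\psi_i\le3\chi_i$ on $\mathcal G_i$.

Call the following vectors *inner* and *outer*, respectively:

$$
Q^{-1/2}DJK^ky\quad\big(k\in\{0,1,2\},\ D\in\{I,(s\Sigma)^{-1}\}\big),
$$

$$
s^{-1/2}P_V^\perp A^\top K^kv\quad(k\in\{0,1\}).
$$

Here $D$ is a contraction on $V$ that commutes with $Q$. Note that $P_Vz_k/s=(s\Sigma)^{-1}JK^ky$.

By (3), on $\mathcal G_i$ the matrix $Z_i$ is a sum of boundedly many terms of two types, with scalar coefficients $\lesssim1$:

- $\chi\,uu'^\top$, where each of $u,u'$ is inner or outer;
- $\chi\omega_0\,\mathcal M$, where $\mathcal M=s^{-2}Q^{-1/2}FQ^{-1/2}$ and $F\in\{I,JA,A^\top J^\top,JJ^\top,sP\}$.

Use (6), $P\preceq\Sigma$, $Q^{-1}\preceq sI$ and $s\le n$. On $\mathcal G_i$ they give

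$$
\|u_{\rm in}\|^2\lesssim X,\qquad \|u_{\rm out}\|^2\lesssim\frac ns\,\omega_0,\qquad \|\mathcal M\|^2\lesssim\frac n{s^3}.
\tag{16}
$$

In particular, $\|Z_i\|\lesssim n/s$ on $\mathcal G_i$. Without this event, the same estimates bound $\|Z_i\|_F$ by a polynomial in $n$, $\ell$ and $\|A_i\|$. Truncating all the $Z_i$ to $\mathcal G_i$ therefore changes the sum of their means by at most $e^{-\ell^2/3}$ in Frobenius norm.

*Step 3: variances.* For each kind of inner or outer vector $u$, we claim that

$$
\sum_i\mathbb E[\mathbf 1_{\mathcal G_i}\chi_iu_iu_i^\top]\lesssim\tau I .
\tag{17}
$$

For inner vectors, (6) and (12) give $\sum_ic_i\mathbb Eu_iu_i^\top\lesssim\tau I$. Also $\chi\|u\|^2\lesssim1$, so (14) gives (17).

For outer vectors, $A$ is still standard Gaussian on $(V+\mathbb Re)^\perp$ given $(G,g)$. Hence

$$
\mathbb E[uu^\top\mid G,g]\preceq\frac1s\big(\omega_0I+\langle g,K^kv\rangle^2ee^\top\big).
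\tag{18}
$$

We have $\mathbb E[\langle g,K^kv\rangle^2\mid G]\le\mathbb E[\omega_0\mid G]+3\sigma^2s_1^2$. So (12) and (13) again give $\sum_ic_i\mathbb Eu_iu_i^\top\lesssim\tau I$.

The weight $\chi$ and the event $\mathcal B_i$ are determined by $(G,g)$. Since $\langle g,K^kv\rangle^2\le X\,g^\top Kg$, the right side of (18) multiplied by $\chi$ is $\lesssim I$ whenever $g^\top Kg\lesssim s$. Now (14) proves (17).

Combining (15), (16) and (17),

$$
\Big\|\sum_i\mathbb E[\mathbf 1_{\mathcal G_i}Z_i^2]\Big\|\lesssim\frac{\tau n}s .
\tag{19}
$$

Only the terms $\chi\,u_{\rm out}u_{\rm in}^\top$ and the term with $F=A^\top J^\top$ contribute to $P_V^\perp Z_iP_V$. The former have squared Frobenius norm $\lesssim(n/s)\chi\omega_0$. So does the latter, because $\|Q^{-1/2}J\|_F^2\le\nu s_1$ by (6). Thus $\|P_V^\perp Z_iP_V\|_F^2\lesssim n/s$ on $\mathcal G_i$, and (15) gives

$$
\sum_i\mathbb E\big[\mathbf 1_{\mathcal G_i}\|P_V^\perp Z_iP_V\|_F^2\big]\lesssim\tau n .
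\tag{20}
$$

*Step 4: concentration.* The matrix $\Xi$ is the centred sum of the independent matrices $(2T/\tau)\mathbf 1_{i\in\text{batch}}Z_i$. Apply Bernstein's inequality to their truncations, using (19). Apply it again to their off-diagonal blocks, regarded as column vectors, using (20). Since $\tau s\ge n$, we obtain

$$
\|\Xi\|\lesssim\sqrt{\frac n{\tau s}},\qquad \|P_V^\perp\Xi P_V\|_F\lesssim\sqrt s\,\sqrt{\frac n{\tau s}}
$$

with the stated probability. Finally $n/(\tau s)\le\ell^{-C_2}$, and we choose $C_2$ large. ∎

We now return to the original scale. The next step is deterministic, and a superscript $+$ marks quantities after the update.

**Proposition 2 (Propagation of the Invariants).** *Suppose that, for some $\vartheta\le6$,*

$$
S\preceq\vartheta Q,\qquad \|P_U^\perp MP_U^\perp\|\le\lambda,\qquad \operatorname{tr}(P_U^\perp M)\le\lambda s .
\tag{21}
$$

*Then (11) holds. If the conclusions of Proposition 1 hold as well, then the updated quantities satisfy (21) with $\vartheta^+=(1+1/T)(\vartheta+1/T)$.*

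*Proof.* Let $\Pi$ be the orthogonal projector onto $Q^{-1/2}U$. If $x\in V$ is a unit eigenvector of $M$ with eigenvalue $\mu$, then

$$
\|\Pi^\perp x\|^2\le\min\Big(1,\ \frac{\mu+\lambda}\lambda\|P_U^\perp x\|^2\Big)
\le\frac\lambda{\mu+\lambda}+\frac\mu\lambda\|P_U^\perp x\|^2 .
$$

Sum over an eigenbasis of $V$. Since $\Pi$ and $P_V$ have the same rank,

$$
\|P_V^\perp\Pi\|_F^2=\|\Pi^\perp P_V\|_F^2\le2s,\qquad \|\Pi-P_V\|_F\le2\sqrt s .
\tag{22}
$$

As $Q^{-1/2}SQ^{-1/2}\preceq6\Pi$, this proves (11).

*The second invariant.* Write

$$
B=LT\,Q^{-1/2}\bar SQ^{-1/2}+B_0,\qquad B_0=LT\,\Xi+2\delta I .
$$

Then $\delta I\preceq B_0\preceq3\delta I$. The matrix $F=B(I+B)^{-1}$ therefore satisfies

$$
\tfrac\delta2I\preceq F\preceq I,\qquad \|\Pi^\perp F\Pi^\perp\|\le3\delta .
$$

Put $O=P_U^\perp Q^{1/2}$, so that $O\Pi=0$ and $\|O\|^2\le2\lambda$. Then

$$
\|P_U^\perp\widehat QP_U^\perp\|=\|OFO^\top\|\le6\delta\lambda\le\lambda^+ .
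$$

Since $M^+\preceq\widehat Q$, the second invariant follows. By the min–max principle, the $(r+1)$-th eigenvalue of $\widehat Q$ is also at most $\lambda^+$. Hence

$$
\widehat Q\preceq Q^+\preceq(1+1/T)\,Q .
\tag{23}
$$

*The first invariant.* The matrix $Q^{-1/2}SQ^{-1/2}$ is bounded above by both $\vartheta I$ and $B/T$. Since $F^{-1}=I+B^{-1}$, it follows that $S\preceq(\vartheta+1/T)\widehat Q$. By (23) and $\mathcal I^+\subseteq\mathcal I$, we have $S^+\preceq(1+1/T)S$. Thus $S^+\preceq\vartheta^+Q^+$.

*The third invariant.* The commutators satisfy

$$
[\Pi,B]=LT[\Pi,\Xi],\qquad [\Pi,F]=(I+B)^{-1}[\Pi,B](I+B)^{-1}.
$$

By (22) and Proposition 1, $\|[\Pi,\Xi]\|_F\le6\eta\sqrt s$. Hence $\|\Pi^\perp F\Pi\|_F\le6\delta\sqrt s$.

Let $(x_k,\mu_k^+)$, $k\le r$, be the leading eigenpairs of $\widehat Q$. They satisfy

$$
\tfrac\delta2(\mu_k+\lambda)\le\mu_k^+\le\mu_k+\lambda .
\tag{24}
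$$

Let $R$ have columns $Q^{1/2}x_k/\sqrt{\mu_k^+}$. Then $R^\top FR=I$, so $\|R\|^2\le2/\delta$. Also $\|P_V^\perp R\|_F^2\le\lambda\sum_k1/\mu_k^+\le2s/\delta$. With (22), this gives $\|\Pi^\perp R\|_F\le3\sqrt{2s/\delta}$. Therefore

$$
\begin{aligned}
\operatorname{tr}(P_U^\perp M^+)=\|OFR\|_F^2
&\le2\lambda\big(\|\Pi^\perp F\Pi\|_F\|R\|+\|\Pi^\perp F\Pi^\perp\|\,\|\Pi^\perp R\|_F\big)^2\\
&\le900\,\delta\lambda s=\frac{\lambda s}{2T^2}.
\end{aligned}
$$

By (24), $s^+\ge s/(2T)$, so the last expression is at most $\lambda^+s^+$. ∎

So far we have not used redundancy. It enters through a quantitative version of the rescalings in [19], [20].

**Lemma 4 (Balancing the Sensors).** *Let $\Theta$ be $(8b_0,\kappa)$-redundant, with $b_0\ge1$. There is a positive definite operator $S_*$ on $U$ such that*

$$
\sum_iw_i\theta_i\theta_i^\top=b_0S_*,\qquad w_i=\frac1{1+\theta_i^\top S_*^{-1}\theta_i},\qquad \lambda_{\min}(S_*)\ge e^{-C\ell}.
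$$

*Proof.* On positive definite operators on $U$, consider the monotone map

$$
\mathcal T(H)=\frac1{b_0}\sum_i\frac{\theta_i\theta_i^\top}{1+\theta_i^\top H^{-1}\theta_i}.
$$

Its iterates starting from $mI$ decrease, and each satisfies $\mathcal T(H)\preceq H$. It suffices to bound every such $H$ from below, since the limit is then the required fixed point.

Let $k(x)$ be the number of eigenvalues of $H$ that are at most $x$. Suppose that $k(x)\ge1$ and $x\le\kappa^{-2}$. Apply redundancy to the span of the other eigenvectors. This gives at least $8b_0k(x)$ sensors with

$$
\theta_i^\top H^{-1}\theta_i\ge\frac1{\kappa^2x}\ge1 .
$$

For these sensors, eigenvalues above $2\kappa^2x$ contribute at most half of this quadratic form.

Take the trace of $H^{-1/2}\mathcal T(H)H^{-1/2}\preceq I$ over the eigenvectors with eigenvalue at most $2\kappa^2x$. Each of these sensors contributes at least $1/(4b_0)$. Thus $k(2\kappa^2x)\ge2k(x)$. Since $k\le r$, iteration gives

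$$
\lambda_{\min}(H)\ge(2\kappa^2)^{-1-\log_2r}\ge e^{-C\ell}.\qquad∎
$$

We can now prove the main result.

**Theorem 1 (Recovery at the Counting Bound).** *There is an absolute constant $C$ with the following property. Let $r<p\le n$. Let $\Theta$ be a fixed matrix of rank $r$, with columns of norm at most one, that is $(b,\kappa)$-redundant with*

$$
b\ \ge\ \frac{C\,n\log^C(mn\kappa)}{p-r}.
\tag{25}
$$

*Given $r$, $\kappa$ and the noiseless Gaussian measurements (1), Algorithm 1 converges to $\Theta$ with probability at least $1-1/(mn)$. On this event, for every $\epsilon\in(0,1/4)$, it reaches $\max_i\|\hat\theta_i-\theta_i\|\le\epsilon$ after $O(\log\log(1/\epsilon))$ Gauss–Newton iterations. Step 2 and each such iteration use $\mathrm{poly}(m,n)$ real operations and symmetric eigendecompositions.*

*Proof.* We choose $C$ so that $\ell$ is large, $T\le m$ and $b_0:=b/8\ge25\tau$. This is possible because $m\ge b$. The operation count is then immediate.

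*The rounds.* Initially (21) holds with $\vartheta=1$. After $t\le T$ successful rounds,

$$
\vartheta\le(1+1/T)^t(1+t/T)\le2e<6 .
$$

Throughout, $N_i\le1/\lambda\le T^T\le e^{\ell^2/4}$. Given the past, the matrices of the unused sensors are independent and standard Gaussian. Propositions 1 and 2 therefore show that (21) holds after round $T$, with probability at least $1-CTme^{-\ell^2}$.

*The subspace.* Each sensor belongs to the final set $\mathcal I$ independently, with probability at least $1/2$. The vectors $u_i=\sqrt{w_i}\,S_*^{-1/2}\theta_i$ have norm at most one, and $\sum_iu_iu_i^\top=b_0I$ on $U$. By Chernoff's inequality, outside a negligible event,

$$
\sum_{i\in\mathcal I}w_i\theta_i\theta_i^\top\succeq\frac{b_0}4S_* .
$$

Extend $S_*$ by zero on $U^\perp$, and let $a$ be the least number with $S_*\preceq aQ$. If $a\ge1$, then $N_i\le a\,\theta_i^\top S_*^{-1}\theta_i$, so $c_i\ge w_i/a$. This yields

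$$
6Q\succeq S\succeq\frac{b_0}{4\tau a}S_*,
$$

which contradicts the minimality of $a$ because $b_0>24\tau$. Hence $S_*\preceq M+\lambda I$, with $\lambda=mT^{-T}$. Compressing to $V^\perp$ gives

$$
\|P_V-P_U\|^2\le\frac{\lambda}{\lambda_{\min}(S_*|_U)}\le e^{-\ell(\log\ell-C)}.
\tag{26}
$$

*The final iterations.* With probability at least $1-2e^{-2\ell}$, all sensors satisfy $\|A_i\|\le e^\ell$ and $\sigma_{\min}(A_i|_U)\ge e^{-4\ell}$. For the second bound we use $\mathbb P(\sigma_{\min}\le x)\le r^{3/2}x$. This follows by considering the distance of each column to the span of the others.

Let $H_i$ be the restriction of $A_i$ to $U^\perp$, followed by projection onto $(A_iU)^\perp$. In orthonormal coordinates, the $H_i$ are independent $q\times(n-r)$ standard Gaussian matrices. Apply Chernoff's inequality to $u_iu_i^\top\otimes H_i^\top H_i$, truncated to $\|H_i\|^2\le C(n+\ell^2)$. Outside a negligible event, every linear map $\Delta:U\to U^\perp$ satisfies

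$$
\sum_i\|H_i\Delta\theta_i\|^2\ge\frac{b_0q}4\|\Delta S_*^{1/2}\|_F^2\ge e^{-C\ell}\|\Delta\|_F^2 .
\tag{27}
$$

Let $\mathcal F(Z,\gamma)=(A_i(E+E_\perp Z)\gamma_i-y_i)_i$, and let $\xi_*=(Z_*,\gamma^*)$ be its zero representing $\Theta$. Then $\gamma_i^*=E^\top\theta_i$. The differential at $\xi_*$ sends $(\dot Z,\dot\gamma)$ to

$$
\big(A_iE_\perp\dot Z\gamma_i^*+A_i(E+E_\perp Z_*)\dot\gamma_i\big)_i .
$$

The projection of the $i$-th block onto $(A_iU)^\perp$ is $H_i\Delta\theta_i$, with $\Delta=P_U^\perp E_\perp\dot ZE^\top|_U$. By (26), $\|\Delta\|_F\ge\|\dot Z\|_F/2$. Thus (27) controls $\dot Z$, and the bounds on $A_i$ then control $\dot\gamma$. The differential therefore has least singular value at least $e^{-C\ell}$.

The map $\mathcal F$ is quadratic, with second derivative at most $e^{C\ell}$. By Taylor's formula, the Gauss–Newton step $\xi^+=\xi-D\mathcal F(\xi)^+\mathcal F(\xi)$ satisfies

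$$
\|\xi^+-\xi_*\|\le e^{C'\ell}\|\xi-\xi_*\|^2\qquad\text{whenever }\|\xi-\xi_*\|\le e^{-C'\ell},
$$

for an absolute constant $C'$. The initial error is at most $e^{C\ell}\|P_V-P_U\|$. By (26), this is below $\frac12e^{-C'\ell}$ for large $\ell$, so convergence is quadratic. The failure probabilities sum to at most $e^{-\ell}\le1/(mn)$. ∎

## IV. Phase Transition

### A. A Matching Lower Bound

**Theorem 2 (Failure Below the Counting Bound).** *Let $r<p\le n$, and let $\Theta$ be a fixed matrix of rank $r$ with*

$$
\beta(\Theta)<\frac{n-r}{p-r}.
$$

*Almost surely, there are other matrices of rank $r$, arbitrarily close to $\Theta$, with the same measurements.*

*Proof.* Choose $W\subseteq U$ minimising $q\,m_W-(n-r)(r-\dim W)$. The minimum is negative. Consider the subspaces $U_\Delta=\{u+\Delta u:u\in U\}$, where $\Delta:U\to U^\perp$ is small and vanishes on $W$. These maps form a space of dimension $(n-r)(r-\dim W)$.

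The component of $y_i=A_i(u+\Delta u)$ along $A_iU$ determines a smooth function $u=u_i(\Delta)$, with $u_i(0)=\theta_i$. With $H_i$ as above, the remaining $q$ equations are

$$
H_i\Delta\,u_i(\Delta)=0 .
$$

They hold automatically if $\theta_i\in W$. The other $q\,m_W$ equations have differential $\Delta\mapsto(H_i\Delta\theta_i)_{\theta_i\notin W}$ at zero. We show that it is almost surely onto.

By minimality, every subspace $W'$ with $W\subseteq W'\subseteq U$ satisfies

$$
q\,\#\{i:\theta_i\in W'\setminus W\}\le(n-r)(\dim W'-\dim W).
$$

Edmonds' theorem [24] states that a finite family of vectors splits into $N$ linearly independent sets if every subfamily of rank $j$ has at most $Nj$ members. Apply it with $N=n-r$ to the nonzero images of the $\theta_i$ in $U/W$, each repeated once for every row of $H_i$.

If the rows assigned to the $j$-th set all equal the $j$-th basis vector of $U^\perp$, the differential is onto. Some maximal minor is therefore a nonzero polynomial in the $H_i$, and it is almost surely nonzero.

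By the implicit function theorem, the solutions near $\Delta=0$ form a manifold of positive dimension. Each small nonzero solution gives a rank-$r$ matrix with column space $U_\Delta\ne U$ and the same measurements. ∎

For $r\le n/2$, Theorems 1 and 2 place the transition at $\beta(\Theta)\approx n/(p-r)$. Non-uniqueness and polynomial-time recovery are separated only by a power of $\log(mn\kappa)$.

### B. Two Classes of Sensor Arrays

We normalise $\max_i\|\theta_i\|=1$.

*Incoherent gains.* Suppose that $\theta_i^\top(\Theta\Theta^\top)^+\theta_i\le\mu r/m$ for all $i$, and let $\kappa_0$ be the condition number of $\Theta$. Take $\kappa=\sqrt{2m}\,\kappa_0$.

If $W$ has codimension $k$ in $U$, the leverage scores of the columns of $P_W^\perp\Theta$ sum to $k$, and each is at most $\mu r/m$. The columns within distance $1/\kappa$ of $W$ contribute at most $1/2$ in total. Hence $\Theta$ is $(m/(2\mu r),\kappa)$-redundant, and Theorem 1 applies once

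$$
m(p-r)\ge C\mu\,nr\log^C(mn\kappa_0).
$$

For the least such $p$, provided it is at most $n$, the total number of measurements is at most

$$
m(r+1)+C\mu\,nr\log^C(mn\kappa_0).
$$

The $mr$ unknown gains thus cost one measurement each, plus one per sensor, with no constant or logarithmic factor.

*Coherent gains.* Suppose that the columns split into $m/r$ groups of size $r$, each with least singular value at least $1/\kappa_1$. For $W$ of codimension $k$ in $U$, each group has at least $k$ columns at distance at least $1/(\sqrt r\,\kappa_1)$ from $W$. So $\Theta$ is $(m/r,\sqrt r\,\kappa_1)$-redundant, and

$$
m(p-r)\ge C\,nr\log^C(mn\kappa_1)
$$

suffices. This includes arrays with the largest possible coherence, of order $m/r$, and with $\kappa_1$ polynomial in $m$.

## V. Conclusion

For noiseless Gaussian sensing, blind calibration of $r$ sources can be solved in polynomial time from any number $p\ge r+1$ of snapshots, whenever the counting condition holds with a polylogarithmic margin. For $r\le n/2$ the condition is necessary on each instance up to that margin.

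The guarantee concerns a fixed instance with known rank and a known bound $\kappa$. Its logarithmic factors depend on $\kappa$ and have a large exponent, so the stated parameters are not meant for practical use, and we report no experiments. Removing these factors, obtaining sharp error rates under noise, and treating sub-Gaussian masks or random convolutions remain to be done.
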